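# A short proof of the limiting subdifferential formulas for perturbed distance functions at well-posed points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a closed subset of a Banach space and let $J:S\to\mathbb R$ be lower semicontinuous. Meng, Li and Yao estimated the limiting subdifferential of the perturbed distance function at a point that solves its own perturbed problem, assuming this problem to be well-posed. When the Lipschitz constant of $J$ at the point is zero, they also identified the cone generated by this subdifferential. We give a short proof of their theorem under the same hypotheses, replacing the quantitative study of approximate projections by a comparison with one nonexpansive minorant. The same lemmas yield the other theorems of their paper. In particular, they give the optimal constant in the lower estimate for $\varepsilon$-subdifferentials at such points, when the center Lipschitz constant is less than one.

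## 1. Introduction

Let $S$ be a nonempty closed set in a real Banach space $X$, and let $J:S\to\mathbb R$ be lower semicontinuous (lsc). For $x\in X$, we write $\min_J(x,S)$ for the problem
$$
\min_{w\in S}\{\|x-w\|+J(w)\},
$$
which goes back to Baranger [1]. Its value
$$
d^J_S(x):=\inf_{w\in S}\{\|x-w\|+J(w)\} \tag{1.1}
$$
defines the perturbed distance function. Put $S_0:=\{x\in S\mid d_S^J(x)=J(x)\}$, and let $J+\delta_S$ be the extension of $J$ by $+\infty$ outside $S$.

For $J\equiv0$, (1.1) is the distance to $S$. Its limiting subdifferential is studied in [2–4], and extensions to minimal time functions are given in [5]. For general $J$, Wang, Li and Xu [6] treated the Fréchet and proximal subdifferentials, and Meng, Li and Yao [7] treated the limiting subdifferential. The main theorem of the latter paper, [7, Theorem 3.2], concerns a point $\bar x\in S_0$ for which $\min_J(\bar x,S)$ is well-posed. It states that
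$$
\partial d_S^J(\bar x)\subset\partial(J+\delta_S)(\bar x)\cap\mathbb B^*,
$$
and that $\partial d_S^J(\bar x)$ and $\partial(J+\delta_S)(\bar x)$ generate the same cone if the Lipschitz constant of $J$ at $\bar x$ is zero.

Nam [8] and Nam and Cuong [9] obtained related formulas on $S_0$ for more general infimal convolutions, under Lipschitz-type conditions on the whole domain. Further developments appear in [10–12]. We have not had access to the full texts of these three papers, and our comparison of proofs refers to [5,7–9].

The lower estimates in [5,7–9] all rest on one computation. For $z$ near $\bar x$, one selects an approximate solution of the problem at $z$, bounds its distance from $\bar x$ by a multiple of $\|z-\bar x\|$, and carries the resulting errors through the subgradient inequality.

The purpose of the present paper is to remove this computation. A suitably shortened subgradient defines a nonexpansive local minorant of $J+\delta_S$. At a well-posed point of $S_0$, the triangle inequality makes it a local minorant of $d_S^J$, and this is the required subgradient inequality (Lemma 3.2). The underlying principle is classical: it is the maximality of the Pasch–Hausdorff envelope [13, Example 9.11], and for $J\equiv0$ it is Clarke's exact penalization [14, Proposition 2.4.3]. Shortening by convexity also occurs in [7], where it prepares for an application of the computation just described.

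For the upper estimate we keep the known method of translation followed by Ekeland's principle [3–5,7,9], in a simpler form. We apply the principle directly to $J+\delta_S-x^*$, without a penalized auxiliary function, and obtain one point where [7,9] work with a pair.

The main theorem then follows from three short lemmas, with neither of the case distinctions made in its original proof. The only external theorems used are Ekeland's principle and the uniform boundedness principle. We also recover the other theorems of [7], and number them as they are numbered there. Theorem 3.1 is obtained with the optimal constant, and Theorems 4.2 and 4.3 without continuity assumptions on $J$.

## 2. Preliminaries

We write $\mathbf B(x,r)$ for a closed ball in $X$, and $\mathbb B_r^*$ for the closed ball of radius $r$ about the origin of the dual $X^*$, with $\mathbb B^*:=\mathbb B_1^*$. We abbreviate
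$$
d:=d_S^J,\qquad f:=J+\delta_S .
$$
The function $f$ is lsc on $X$. As in [7], we assume that $S_0\neq\emptyset$. By the triangle inequality, $d$ is then finite and nonexpansive (that is, $1$-Lipschitz), and so is $d_T^J$ for every nonempty $T\subset S$. For $\eta\ge0$, set
$$
P_\eta(x):=\{w\in S\mid \|x-w\|+J(w)\le d(x)+\eta\},\qquad P(x):=P_0(x).
$$

**Definition 2.1.** Let $\varphi:X\to\mathbb R\cup\{+\infty\}$ be finite at $\bar x$, and let $\varepsilon\geq0$.

(a) The Fréchet type $\varepsilon$-subdifferential $\hat\partial_\varepsilon\varphi(\bar x)$ consists of those $x^*\in X^*$ such that, for each $\eta>0$,
$$
\varphi(y)\ge\varphi(\bar x)+\langle x^*,y-\bar x\rangle-(\varepsilon+\eta)\|y-\bar x\|\quad\text{for all }y\text{ near }\bar x .
$$
At points where $\varphi=+\infty$, this set is taken to be empty.

(b) The limiting subdifferential $\partial\varphi(\bar x)$ consists of those $x^*\in X^*$ for which there are sequences with
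$$
0\le\varepsilon_k\to0,\qquad x_k\to\bar x,\qquad x_k^*\xrightarrow{w^*}x^*,\qquad x_k^*\in\hat\partial_{\varepsilon_k}\varphi(x_k). \tag{2.1}
$$

**Remark 2.1.** (a) Since $\hat\partial_\varepsilon\varphi(x)$ increases with $\varepsilon$, requiring $\varepsilon_k\downarrow0$ in (2.1) gives the same set. One often requires also that $\varphi(x_k)\to\varphi(\bar x)$. Our proofs are valid with or without this requirement, because $d$ is continuous and the sequences that we construct for $f$ satisfy it.

(b) Since $d$ is nonexpansive and the dual norm is weak\* lsc,
$$
\hat\partial_\varepsilon d(x)\subset\mathbb B_{1+\varepsilon}^*\quad\text{and}\quad\partial d(x)\subset\mathbb B^*\qquad\text{for each }x\in X. \tag{2.2}
$$

## 3. Limiting subdifferentials at points of $S_0$

We first recall the notions that enter the hypotheses.

**Definition 3.1.** (a) The center Lipschitz constant and the Lipschitz constant of $J$ at $x\in S$ are
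$$
L_x^c:=\inf_{r>0}\ \sup_{\substack{y\in S\cap\mathbf B(x,r)\\ y\ne x}}\frac{|J(y)-J(x)|}{\|y-x\|},\qquad
L_x:=\inf_{r>0}\ \sup_{\substack{y,z\in S\cap\mathbf B(x,r)\\ y\ne z}}\frac{|J(y)-J(z)|}{\|y-z\|},
$$
where $\sup\emptyset:=0$.

(b) A sequence $\{w_k\}\subset S$ is minimizing for $\min_J(x,S)$ if $\|x-w_k\|+J(w_k)\to d(x)$. The problem is well-posed if it has exactly one solution and all minimizing sequences converge to it. For $x\in S_0$, this means that all minimizing sequences converge to $x$.

The first lemma allows us to discard the distant part of $S$.

**Lemma 3.1.** *Let $x\in S_0$ and suppose that $\min_J(x,S)$ is well-posed. Let $r>0$ and $T:=S\cap\mathbf B(x,r)$. Then $d=d_T^J$ near $x$.*

**Proof.** We may assume that $T\ne S$, so that $d=\min\{d_T^J,d_{S\setminus T}^J\}$. No minimizing sequence lies in $S\setminus T$, hence $d(x)<d_{S\setminus T}^J(x)$. By continuity, $d<d_{S\setminus T}^J$ near $x$. $\square$

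All our lower estimates come from the next lemma.

**Lemma 3.2.** *Let $x\in S_0$, and suppose that $\min_J(x,S)$ is well-posed and $L_x^c<\infty$. Let $\varepsilon\ge0$, $x^*\in\hat\partial_\varepsilon f(x)$, $t\in(0,1)$ and $\sigma:=t\varepsilon+(1-t)L_x^c$. If $t\|x^*\|+\sigma<1$, then $tx^*\in\hat\partial_\sigma d(x)$.*

**Proof.** Take any $\eta>0$ with $t\|x^*\|+\sigma+\eta\le1$. Then
$$
g(y):=J(x)+\langle tx^*,y-x\rangle-(\sigma+\eta)\|y-x\|
$$
is nonexpansive on $X$. For some $r>0$, every $w\in T:=S\cap\mathbf B(x,r)$ satisfies
$$
\begin{aligned}
J(w)&\ge J(x)+\langle x^*,w-x\rangle-(\varepsilon+\eta)\|w-x\|,\\
J(w)&\ge J(x)-(L_x^c+\eta)\|w-x\|.
\end{aligned}
$$
Averaging with weights $t$ and $1-t$ gives $g\le J$ on $T$. Hence
$$
g(y)\le\|y-w\|+g(w)\le\|y-w\|+J(w)\quad\text{for all }y\in X,\ w\in T,
$$
that is, $g\le d_T^J$. By Lemma 3.1, $g\le d$ near $x$. Since $J(x)=d(x)$ and $\eta$ is arbitrarily small, $tx^*\in\hat\partial_\sigma d(x)$. $\square$

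As a first consequence we obtain the estimates for $\varepsilon$-subdifferentials. They are not needed for the main theorem.

**Theorem 3.1.** *Let $\bar x\in S_0$ and $\varepsilon\ge0$.*

(i) *We have $\hat\partial_\varepsilon d(\bar x)\subset\hat\partial_\varepsilon f(\bar x)\cap\mathbb B_{1+\varepsilon}^*$.*

(ii) *If $\min_J(\bar x,S)$ is well-posed and $\ell:=L_{\bar x}^c<1$, then*
$$
\hat\partial_\varepsilon f(\bar x)\cap\mathbb B_{1+\varepsilon}^*\subset\hat\partial_{\beta\varepsilon}d(\bar x),\qquad\text{where }\beta:=1+\frac{2(1+\ell)}{1-\ell+2\varepsilon}. \tag{3.1}
$$

**Proof.** (i) Use (2.2) and the fact that $d\le f$, with equality at $\bar x$.

(ii) Let $x^*$ belong to the left side of (3.1), and let $0<t<t_0:=\frac{1-\ell}{1-\ell+2\varepsilon}$. With $\sigma:=t\varepsilon+(1-t)\ell$, we have
$$
t\|x^*\|+\sigma\le\ell+t(1-\ell+2\varepsilon)<1,
$$
so $tx^*\in\hat\partial_\sigma d(\bar x)$ by Lemma 3.2. Since $\|x^*-tx^*\|\le(1-t)(1+\varepsilon)$, it follows that $x^*\in\hat\partial_\kappa d(\bar x)$ for
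$$
\kappa:=\sigma+(1-t)(1+\varepsilon)=\varepsilon+(1-t)(1+\ell).
$$
As $t\uparrow t_0$, we have $\kappa\downarrow\beta\varepsilon$, which proves (3.1). $\square$

**Remark 3.1.** The constant in [7, Theorem 3.1] is $\alpha=1+\frac4{1-\ell}$, whereas
$$
\beta\le\frac{3+\ell}{1-\ell}=\alpha-2. \tag{3.2}
$$
Moreover, for every $\varepsilon>0$ and $\ell\in[0,1)$, no constant smaller than $\beta$ is valid for all $X$, $S$ and $J$. To see this, put $b:=\frac{1+\ell}{1-\ell+2\varepsilon}$, give $X=\mathbb R^2$ the norm $|x_1|+|x_2|$, and take
$$
S:=\{s(1,-b)\mid s\ge0\},\qquad J:=-\ell\|\cdot\|,\qquad x^*:=(1+\varepsilon,1+\varepsilon).
$$
Then $0\in S_0$, the problem $\min_J(0,S)$ is well-posed, and $L_0^c=\ell$. The choice of $b$ gives $\langle x^*,w\rangle=J(w)+\varepsilon\|w\|$ on $S$, so $x^*\in\hat\partial_\varepsilon f(0)\cap\mathbb B_{1+\varepsilon}^*$. For $s>0$, $z=(s,0)$ and $w=s(1,-b)$,
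$$
\langle x^*,z\rangle=(1+\varepsilon)\|z-w\|+J(w)+\varepsilon\|w\|\ge d(z)+\beta\varepsilon\|z\|.
$$
Thus $x^*\notin\hat\partial_\kappa d(0)$ for $0\le\kappa<\beta\varepsilon$.

For the upper estimate we use Ekeland's variational principle [15] in the following form. It is the usual statement, applied with a radius slightly smaller than $r$.

**Proposition 3.1.** *Let $E\subset X$ be closed, and let $\varphi:E\to\mathbb R\cup\{+\infty\}$ be lsc and bounded below. Suppose that $u\in E$ and $\kappa,r>0$ satisfy $\varphi(u)<\inf_E\varphi+\kappa r$. Then there is $w\in E$ such that $\|w-u\|<r$, $\varphi(w)\le\varphi(u)$ and*
$$
\varphi(w)\le\varphi(y)+\kappa\|y-w\|\quad\text{for each }y\in E. \tag{3.3}
$$

The next lemma streamlines [7, Lemma 3.3] and [9, Lemma 5.4]; for $J\equiv0$, see [5, Theorem 4.3]. We take $\kappa$ to be the whole admissible error, as is customary in arguments with the strong slope (cf. [16]).

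**Lemma 3.3.** *Let $x\in X$, $\varepsilon\ge0$, $\eta>0$ and $x^*\in\hat\partial_\varepsilon d(x)$. Then $x^*\in\hat\partial_{\varepsilon+\eta}f(w)$ for some $w\in P_\eta(x)$.*

**Proof.** Choose $r>0$ so small that $(1+\|x^*\|+\eta)r\le\eta$ and
$$
d(x+h)\ge d(x)+\langle x^*,h\rangle-(\varepsilon+\eta/3)r\quad\text{whenever }\|h\|\le r.
$$
Pick $u\in P_{\eta r/3}(x)$. For $\|h\|\le r$, the definition of $d(x+h)$ and these choices give
$$
f(u+h)\ge d(x+h)-\|x-u\|\ge f(u)+\langle x^*,h\rangle-(\varepsilon+2\eta/3)r.
$$
Thus Proposition 3.1 applies with $E=\mathbf B(u,r)$, $\varphi=f-x^*$ and $\kappa=\varepsilon+\eta$. For the resulting point $w$, the inequality $\varphi(w)\le\varphi(u)$ gives $w\in S$ and $J(w)\le J(u)+\|x^*\|r$. Hence
$$
\|x-w\|+J(w)\le\|x-u\|+J(u)+(1+\|x^*\|)r\le d(x)+\eta.
$$
Since $w$ is interior to $E$, (3.3) shows that $x^*\in\hat\partial_{\varepsilon+\eta}f(w)$. $\square$

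We can now prove the main theorem.

**Theorem 3.2.** *Let $\bar x\in S_0$ and suppose that $\min_J(\bar x,S)$ is well-posed.*

(i) *We have*
$$
\partial d_S^J(\bar x)\subset\partial(J+\delta_S)(\bar x)\cap\mathbb B^*.
$$

(ii) *If $L_{\bar x}=0$, then*
$$
\bigcup_{\lambda>0}\lambda\,\partial d_S^J(\bar x)=\bigcup_{\lambda>0}\lambda\big[\partial(J+\delta_S)(\bar x)\cap\mathbb B^*\big]=\bigcup_{\lambda>0}\lambda\,\partial(J+\delta_S)(\bar x).
$$

**Proof.** (i) Let $x^*\in\partial d(\bar x)$, with sequences as in (2.1). Lemma 3.3 provides $w_k\in P_{1/k}(x_k)$ such that $x_k^*\in\hat\partial_{\varepsilon_k+1/k}f(w_k)$. Since $d$ is nonexpansive,
$$
\|\bar x-w_k\|+J(w_k)\le d(\bar x)+2\|x_k-\bar x\|+1/k. \tag{3.4}
$$
So $\{w_k\}$ is minimizing for $\min_J(\bar x,S)$. Therefore $w_k\to\bar x$ and $J(w_k)\to d(\bar x)=J(\bar x)$. Thus $x^*\in\partial f(\bar x)$, and $x^*\in\mathbb B^*$ by (2.2).

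(ii) As $L_{\bar x}<1$, there are $\ell<1$ and $r>0$ such that $J$ is $\ell$-Lipschitz on $S\cap\mathbf B(\bar x,r)$. Replace $S$ by this closed set. Near $\bar x$, this changes neither $f$ nor, by Lemma 3.1, $d$. So it preserves $\partial f(\bar x)$, $\partial d(\bar x)$ and $L_{\bar x}$. Now $\|x-w\|+J(w)\ge J(x)+(1-\ell)\|w-x\|$ for all $x,w\in S$. Consequently,
$$
\text{for each }x\in S:\qquad x\in S_0,\quad \min\nolimits_J(x,S)\text{ is well-posed},\quad L_x^c\le\ell. \tag{3.5}
$$

By (i), it suffices to show that every $x^*\in\partial f(\bar x)$ has a positive multiple in $\partial d(\bar x)$. Take sequences as in (2.1) for $f$; necessarily $x_k\in S$. By the uniform boundedness principle, there is $t\in(0,1)$ with $t\|x_k^*\|\le\frac12$ for all $k$. Every ball centered at $\bar x$ is a neighborhood of $x_k$ for large $k$, so $\limsup_kL_{x_k}^c\le L_{\bar x}=0$. Hence
$$
\sigma_k:=t\varepsilon_k+(1-t)L_{x_k}^c\to0.
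$$
By (3.5) and Lemma 3.2, $tx_k^*\in\hat\partial_{\sigma_k}d(x_k)$ as soon as $\sigma_k<\frac12$. Therefore $tx^*\in\partial d(\bar x)$. $\square$

In finite dimensions no rescaling is necessary, and a weaker Lipschitz condition suffices.

**Theorem 3.3.** *Let $X$ be finite-dimensional and $\bar x\in S_0$. Suppose that $\min_J(\bar x,S)$ is well-posed and $L_{\bar x}<1$. Then $\partial d(\bar x)=\partial f(\bar x)\cap\mathbb B^*$.*

**Proof.** One inclusion is Theorem 3.2(i). For the other we may assume (3.5), since that reduction used only $L_{\bar x}<1$. Let $x^*\in\partial f(\bar x)\cap\mathbb B^*$, with sequences as in (2.1). In finite dimensions, $\tau_k:=\varepsilon_k+\|x_k^*-x^*\|\to0$. Since $x_k^*\in\hat\partial_{\tau_k}f(x_k)\cap\mathbb B_{1+\tau_k}^*$, (3.1) and (3.2) give $x_k^*\in\hat\partial_{4\tau_k/(1-\ell)}d(x_k)$. Hence $x^*\in\partial d(\bar x)$. $\square$

## 4. Limiting subdifferentials at points outside $S_0$

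We turn to the remaining theorems of [7], still assuming only that $J$ is lsc. Put
$$
A_\varepsilon:=\{x^*\in X^*\mid1-\varepsilon\le\|x^*\|\le1+\varepsilon\}.
$$
If a minimizing sequence $\{w_k\}$ for $\min_J(\bar x,S)$ converges to $w$, then
$$
w\in P(\bar x)\quad\text{and}\quad J(w_k)\to J(w). \tag{4.1}
$$
Indeed, $w\in S$, and $J(w)\le\lim_kJ(w_k)=d(\bar x)-\|\bar x-w\|\le J(w)$.

**Proposition 4.1.** *If $\bar x\notin S_0$ and $\varepsilon\ge0$, then $\hat\partial_\varepsilon d(\bar x)\subset A_\varepsilon$.*

**Proof.** By (2.2), only the lower bound on the norm needs proof. Suppose that $x^*\in\hat\partial_\varepsilon d(\bar x)$ and $\|x^*\|+\varepsilon<c<1$. Then $d(y)\ge d(\bar x)-c\|y-\bar x\|$ on some ball $\mathbf B(\bar x,r)$. Given $w\in S$, let $y$ be the point of the segment $[\bar x,w]$ at distance $\rho:=\min\{r,\|w-\bar x\|\}$ from $\bar x$. Then
$$
\|\bar x-w\|+J(w)\ge\rho+d(y)\ge d(\bar x)+(1-c)\rho.
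$$
So every minimizing sequence converges to $\bar x$. By (4.1), $\bar x\in S_0$, a contradiction. $\square$

The next result uses the same translation argument as [7].

**Theorem 4.1.** *Let $\bar x\notin S_0$, $\varepsilon\ge0$ and $w\in P(\bar x)$. Then*
$$
\hat\partial_\varepsilon d(\bar x)\subset\hat\partial_\varepsilon d(y)\cap A_\varepsilon\quad\text{for each }y\in[\bar x,w].
$$

**Proof.** We have $d(\bar x)=\|\bar x-y\|+\|y-w\|+J(w)\ge\|\bar x-y\|+d(y)$. Also $d(\bar x+h)\le\|\bar x-y\|+d(y+h)$ for all $h\in X$. Subtraction gives $d(\bar x+h)-d(\bar x)\le d(y+h)-d(y)$. Now apply Definition 2.1 and Proposition 4.1. $\square$

The following estimate is proved in [7] for uniformly continuous $J$.

**Theorem 4.2.** *If $\bar x\notin S_0$ and $\varepsilon\ge0$, then*
$$
\hat\partial_\varepsilon d(\bar x)\subset\bigcap_{\eta>0}\ \bigcup_{w\in P_\eta(\bar x)}\big(\hat\partial_{\varepsilon+\eta}f(w)\cap A_\varepsilon\big).
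$$

**Proof.** Combine Lemma 3.3 and Proposition 4.1. $\square$

For the last theorem we recall a notion from [7, Definition 4.1], which adapts [3, Definition 1.104].

**Definition 4.1.** For $\bar x\notin S_0$, the problem $\min_J(\bar x,S)$ is well-posed in the sense of Mordukhovich if at least one of the following conditions holds.

(a) Each of its minimizing sequences has a convergent subsequence.

(b) Whenever $x_k\to\bar x$, $\varepsilon_k\downarrow0$ and $\hat\partial_{\varepsilon_k}d(x_k)\ne\emptyset$, one can choose $w_k\in P(x_k)$ so that $\{w_k\}$ has a convergent subsequence.

**Theorem 4.3.** *Let $\bar x\notin S_0$ and suppose that $\min_J(\bar x,S)$ is well-posed in the sense of Mordukhovich. Then*
$$
\partial d(\bar x)\subset\bigcup_{w\in P(\bar x)}\big(\partial f(w)\cap\mathbb B^*\big).
$$

**Proof.** Let $x^*\in\partial d(\bar x)$, with sequences as in (2.1) and $\varepsilon_k\downarrow0$. We claim that there are points
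$$
w_k\in P_{1/k}(x_k)\quad\text{with}\quad x_k^*\in\hat\partial_{\varepsilon_k+1/k}f(w_k)
$$
such that $\{w_k\}$ has a convergent subsequence. Under (a), this follows from Lemma 3.3 and (3.4). Under (b), take the points $w_k\in P(x_k)$ given there. They satisfy $d(x_k+h)-d(x_k)\le f(w_k+h)-f(w_k)$ for all $h\in X$, so $x_k^*\in\hat\partial_{\varepsilon_k}f(w_k)$. This proves the claim.

Pass to a subsequence converging to some $w$. It is minimizing by (3.4), so (4.1) gives $w\in P(\bar x)$ and $f(w_k)\to f(w)$. Hence $x^*\in\partial f(w)$, and $x^*\in\mathbb B^*$ by (2.2). $\square$
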